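# Coded Computing When the Master Node Also Reduces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the master-aided distributed computing system of Chen and Wu, a Master node maps $M_0$ of the $N$ input files and multicasts to $K$ edge nodes, but computes no output function. We ask what changes when it does. For uncoded file placement and every Reduce assignment that is symmetric in the edge nodes, cascaded or not, we determine all asymptotically feasible pairs of edge load and Master load. This gives the minimum communication time of both the sequential and the parallel implementation. The optimal scheme carries the Master node's demand on the traffic of other multicast groups. The converse strengthens the standard bound of coded distributed computing, which is not tight here.

We then optimize the Master node's share of the functions for the sequential implementation, with each function computed once. Let $0<M_0<N$, and let the average number of copies of a file be an integer between $2$ and $K$. If the Master node maps no more files than an average edge node, it is optimal for it to compute nothing. If it maps more, it is optimal for it to *transmit* nothing. The second conclusion extends to non-integer averages in the same range when $M_0$ exceeds an explicit bound.

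## I. Introduction

Coded distributed computing (CDC) shortens the data shuffle of MapReduce by mapping each file at several nodes. Li *et al.* [2] found the optimal tradeoff between computation and communication for symmetric Reduce assignments. Yu *et al.* [3] introduced helpers, which map and transmit but do not reduce. They also proved a lower bound for arbitrary assignments, later formulated for general data exchange in [4].

Less is known when the nodes differ. For equal Reduce shares, the three-node case is solved in [5], and several regimes of the related device-to-device caching problem are solved in [6]. Woolsey *et al.* [7], [8] and Xu and Tao [9] showed that assigning more functions to larger nodes can lower the load, and proved constant-factor guarantees. Wang and Wu [10] treated arbitrary pre-set assignments by coding within each multicast group. They proved optimality under balance conditions that make the bound of [3] tight.

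Chen and Wu [1] added to $K$ edge nodes a Master node that maps $M_0$ files, and divided the system into two subsystems according to whether it maps a file. Their Master node only helps. Yet a node that holds most of the files is a natural place to run Reduce functions. Also, their model allows several rounds, in which a node obtains its next inputs by reducing, so a Master node that is to help again in the same way must reduce too. In both cases it needs values from files that it has not mapped, and the two subsystems become coupled.

In this paper we solve the coupled problem for uncoded placement and assignments symmetric in the edge nodes. Theorem 1 gives the load region for every such assignment. Theorem 2 gives the jointly optimal placement and Master share for the sequential implementation with each function computed once, under the conditions in the abstract. Corollary 1 evaluates the sequential time on the CDC placement, and shows that supplying a small Master node between rounds can cost more than it saves.

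Our scheme uses the codes of [1] and [2] as components. Moving data with a single recipient between multicast groups appears in [6] and [11]. Here we move parities of values with several recipients, which become side information only after a first stage of decoding. The converse combines the chain-rule argument for Shearer's inequality [12] with the sender-by-sender accounting of Csiszár and Narayan [13].

## II. Problem Formulation

There are a Master node $0$, edge nodes $1,\dots,K$ with $K\ge2$, $N$ files and $Q$ output functions. Each file has one intermediate value (IV) of $T$ bits for each function. A scheme must be correct for all values of the IVs.

*1) Map phase:* Node $k$ maps a set $\mathcal M_k$ of whole files and obtains all their IVs. Every file is mapped somewhere. As in [1], the computation load is $r=\sum_{k=1}^K|\mathcal M_k|/N$, and $M_1=rN/K$. Extra files at the Master node cannot hurt, so we take $|\mathcal M_0|=M_0$ and write
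$$m=M_0/N,\qquad \alpha=1-m.$$

**Definition 1** (Profile). Let $a_c$, $1\le c\le K$, be the fraction of files mapped by exactly $c$ edge nodes and not by the Master node. Let $b_c$, $0\le c\le K$, be the fraction mapped by exactly $c$ edge nodes and by the Master node. The *profile* $(a,b)$ satisfies
$$\sum_c a_c=\alpha,\qquad \sum_c b_c=m,\qquad \sum_{c\ge1}c\,(a_c+b_c)=r. \tag{1}$$
The placement itself need not be symmetric.

*2) Shuffle phase:* The nodes make noiseless broadcasts, with a fixed order and fixed lengths. Each broadcast may depend on the sender's IVs and on all earlier broadcasts. Node $k$ sends $l_k$ bits in total.

**Definition 2** (Loads and Times). The edge load and the Master load are
$$L_{\rm E}=\frac{l_1+\dots+l_K}{QNT},\qquad L_0=\frac{l_0}{QNT}.$$
Following [1], the sequential and parallel communication times are $L_{\rm S}=L_{\rm E}+L_0$ and $L_{\rm P}=\max\{L_{\rm E},L_0\}$.

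*3) Reduce phase:* A node that computes a function must recover all $N$ of its IVs.

**Definition 3** (Assignment). A fraction $q_{s,0}$ of the functions, $1\le s\le K$, is computed by exactly $s$ edge nodes and not by the Master node. A fraction $q_{s,1}$, $0\le s\le K$, is computed by exactly $s$ edge nodes and by the Master node. These fractions sum to one, and each class is divided equally among the $s$-sets of edge nodes.

The model of [1] has $q_{s,0}=1$ for one value of $s$.

A pair $(L_{\rm E},L_0)$ is *feasible* for $(a,b,q)$ if, for every $\epsilon>0$, some finite system has profile and assignment within $\epsilon$ of $(a,b,q)$ and loads at most $L_{\rm E}+\epsilon$ and $L_0+\epsilon$. We denote by $L^*_{\rm S}(r,m,q)$ and $L^*_{\rm P}(r,m,q)$ the least feasible times over all profiles satisfying (1).

## III. Main Results

Consider an IV. Let $\mathcal C$ be the set of edge nodes that map its file, and $\mathcal P$ the set of edge nodes that compute its function. We call $\mathcal S=\mathcal C\cup\mathcal P$ its *group* and $\ell=|\mathcal S|$ its *level*. The IV is

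- *held* if the Master node maps its file;
- *wanted* if it is not held and the Master node computes its function;
- *neutral* otherwise.

For any fixed $\mathcal C$ of size $c$, the fraction of $s$-sets $\mathcal P$ that give level $\ell$ is
$$h(\ell|c,s)=\binom{K-c}{\ell-c}\binom{c}{\ell-s}\Big/\binom Ks .$$
Put $h_e(\ell|c)=\sum_s q_{s,e}\,h(\ell|c,s)$ for $e\in\{0,1\}$, and $\bar h=h_0+h_1$. Define $A_1=a_1h_1(1|1)$ and, for $2\le\ell\le K$,
$$A_\ell=\sum_{c=1}^{\ell}a_c\,h_1(\ell|c)\,\frac{c-1}{\ell-1},\qquad B_\ell=\sum_{c=1}^{\ell}b_c\,\bar h(\ell|c)\,(\ell-c). \tag{2}$$
Finally, let
$$A=\sum_{\ell=1}^KA_\ell,\qquad E=\sum_{1\le c<\ell\le K}a_c\,\bar h(\ell|c)\,\frac{\ell-c}{\ell-1},\qquad U=b_0(1-q_{0,1}). \tag{3}$$

Here $E$ is the load of CDC on the files outside the Master node, and $A_\ell$ is what the Master node still lacks at level $\ell$ after hearing those transmissions. The edge nodes' demand for held IVs is described by $B_\ell$, except for IVs known only to the Master node, which are counted in $U$.

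**Theorem 1.** *For any profile and any assignment as in Definition 3, $(L_{\rm E},L_0)$ is feasible if and only if there are nonnegative $x_i,y_i,z_{ji}$, $2\le i,j\le K$, such that*
$$\begin{gathered}
\sum_i z_{ji}\le A_j,\qquad (i-1)x_i+i\,y_i+\sum_j(\min\{i,j\}-1)\,z_{ji}\ge B_i,\\
L_{\rm E}\ge E+A+\sum_i x_i,\qquad L_0\ge U+\sum_i y_i .
\end{gathered}\tag{4}$$
*For every $p>0$, the minimum of $L_{\rm E}+pL_0$ over this region is*
$$E+A+pU+\max_{\beta\in\mathcal B_p}\ \sum_{\ell=2}^K\beta_\ell\big(B_\ell-(\ell-1)A_\ell\big), \tag{5}$$
*where $\mathcal B_p$ consists of the sequences $(\beta_2,\dots,\beta_K)$ such that*
$$0\le\beta_\ell\le\min\Big\{\frac1{\ell-1},\frac p\ell\Big\},\qquad \beta_\ell\text{ is nonincreasing},\qquad(\ell-1)\beta_\ell\text{ is nondecreasing}.$$

*Proof.* Section V achieves (4) with a linear, non-interactive scheme and derives (5). The converse is in Appendix B. ∎

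The quantities in (2) and (3) are linear in the profile. Hence $L^*_{\rm S}(r,m,q)$ and $L^*_{\rm P}(r,m,q)$ are the values of linear programs with $O(K^2)$ variables and constraints (1) and (4).

**Remark 1.** The bound of [3], [4] charges $d/(c+d-1)$ to an IV known at $c$ nodes and needed at $d$ others. It is the single choice $p=1$, $\beta_\ell=1/\ell$ in (5). Example 2 shows that this choice need not be optimal.

We next let the designer choose how much the Master node reduces. Let $q^\omega$ be the assignment with $q_{0,1}=\omega$ and $q_{1,0}=1-\omega$. Each function is then computed once, and the Master node takes a share $\omega$. As in [1], write
$$L_1(c)=\frac1c\Big(1-\frac cK\Big),\qquad L_2(c)=\frac1{c+1}\Big(1-\frac cK\Big),$$
and let $L_1^*$ be the linear interpolation of $L_1$ at $1,\dots,K$. Define
$$L^\circ=\min_{r_1,r_2}\ \alpha\,\frac{\alpha L_1^*(r_1)+mL_1^*(r_2)}{\alpha+mL_1^*(r_2)}, \tag{6}$$
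where the minimum is over real $r_1,r_2\in[1,K]$ with $\alpha r_1+mr_2=r$ and $\lceil r_2\rceil<\lfloor r_1\rfloor$.

**Theorem 2.** *Let $0<m<1$, $2\le r+m\le K$ and $J=\lfloor r+m\rfloor$.*

*(a) Suppose $r+m=J$. Then $L^*_{\rm S}(r,m,q^0)=\frac1J(1-\frac rK)$, and $\omega=0$ minimizes $L^*_{\rm S}(r,m,q^\omega)$ if and only if $M_0\le M_1$.*

*(b) Suppose either that $r+m=J$ and $M_0\ge M_1$, or that*
$$N-M_0\le\frac{J-1}{2r}\,(N-M_1). \tag{7}$$
*Then*
$$\min_{0\le\omega\le1}L^*_{\rm S}(r,m,q^\omega)=L^\circ,$$
*and the minimum is attained with $L_0=0$. For a minimizer $(r_1,r_2)$ of (6), an optimal share is $\omega=mL_1^*(r_2)/(\alpha+mL_1^*(r_2))$.*

*Proof.* See Appendix A. ∎

**Remark 2.** For $r+m=J$, a Master node that only helps gives $1/L^*_{\rm S}=(r+m)/(1-r/K)$. Taking $(r_1,r_2)=(J,J-1)$ in (6) gives instead
$$\frac1{L^\circ}\ \ge\ \frac1{L_1^*(r)}+\frac{M_0}{N-M_0}.$$
In this design the edge nodes send exactly as many bits as plain CDC needs for their own functions. The Master node's functions are served at no additional cost.

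In the cascaded case, let $L_1(r,s)=\sum_\ell h(\ell|r,s)\frac{\ell-r}{\ell-1}$ be the load of CDC [2].

**Corollary 1.** *Let every file be mapped by exactly $r\ge2$ edge nodes and every function be computed by exactly $s\ge1$ edge nodes. Let the Master node also compute a fraction $\omega$ of the functions, so that $q_{s,1}=\omega$ and $q_{s,0}=1-\omega$. The least feasible sequential time is*
$$\alpha L_1(r,s)+\omega\alpha\big(1-L_1(r,s)\big)+\max_{\theta\ge0}\sum_{\ell=2}^K h(\ell|r,s)\,d_\ell\min\Big\{\theta,\frac1\ell\Big\}, \tag{8}$$
*where $d_\ell=m(\ell-r)-\omega\alpha(r-1)$.*

*Proof.* Use (5) with $p=1$. The first two terms of (8) are $E$ and $A$, and $B_\ell-(\ell-1)A_\ell=h(\ell|r,s)d_\ell$. Every sequence $\min\{\theta,1/\ell\}$ lies in $\mathcal B_1$.

Conversely, given $\beta\in\mathcal B_1$, let $\theta$ be its value at the first index with $d_\ell>0$, or $\theta=0$ if there is none. Since $d_\ell$ is nondecreasing, $\min\{\theta,1/\ell\}$ is at least $\beta_\ell$ where $d_\ell>0$ and at most $\beta_\ell$ elsewhere. It therefore does at least as well as $\beta$. ∎

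**Remark 3.** Suppose each output becomes an input file of the next round, at the nodes that computed it. Reproducing the placement of Corollary 1 then requires $s=r$ and $\omega=m$. The maximum in (8) is nonnegative, so the time exceeds the time $L_1(r,r)$ without a Master node whenever
$$0<m<\frac{1-2L_1(r,r)}{1-L_1(r,r)}.$$
If $K\to\infty$ with $r/K\to\mu\in(0,1)$, then $\ell/K$ concentrates at $2\mu-\mu^2$. Hence $L_1(r,r)\to(1-\mu)/(2-\mu)$, and the threshold tends to $\mu$. In this limit and with this placement, a Master node smaller than an edge node slows the shuffle.

## IV. Illustrative Examples

**Example 1** ($K=3$, $N=9$, $M_0=6$, $M_1=4$, $Q=7$). Each pair of edge nodes shares one file that the Master node does not map. Each edge node shares two further files with the Master node alone. Each edge node computes one function, and the Master node computes four.

Fix a pair $\{k,k'\}$. The Master node needs four IVs of the pair's file. Node $k'$ needs two IVs of the files that $k$ shares with the Master node, and symmetrically for $k$. The two edge nodes send four XORs, each combining one IV for the Master node with one IV for the other edge node. Both receivers can decode. The three remaining IVs are exchanged by CDC at a cost of $3/2$ IVs.

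The time is $(12+3/2)/63=3/14$, which is optimal over all $\omega$ by Theorem 2(b). The best time is $5/18$ if the Master node only helps, and $1/3$ if it computes every function.

**Example 2** ($K=3$, $N=Q=6$, $r=s=2$, $m=\omega=1/2$). Each pair of edge nodes has two files and two functions. The Master node maps one of the two files and computes one of the two functions. Counting in IVs, of which there are $36$,
$$E=6,\qquad A_2=A_3=3,\qquad B_2=0,\qquad B_3=12.$$

After six CDC transmissions the Master node still needs six combinations. Three are now known to all edge nodes, so each can be added to a packet that serves two of them. The other three are known to pairs, and each can be added to a packet that serves one. This delivers $9$ of the $12$ held IVs that are needed. One XOR from the Master node delivers the rest.

The time is $13/36$, and $\beta=(1/3,1/3)$ in (5) shows that it is optimal. The bound of [3] gives only $12.5/36$. Keeping the levels separate in (4), that is, setting $z_{23}=0$, gives $14/36$.

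## V. General Achievable Scheme

Fix a solution of (4). By an arbitrarily small change, shrinking $z$ and enlarging $y$ if necessary, we may assume that all parameters are rational. By scaling variables down, we may also assume that each constraint involving $B_i$ is an equality.

Divide each class of files equally among the edge sets of the corresponding size. Choose $N$, $Q$ and the number of symbols per IV so that all divisions below are exact. Then take the symbols from a sufficiently large field of characteristic two. Total amounts of data are normalized by $QNT$.

A *parity* of a vector is its product with a row of a Cauchy matrix, with distinct rows for distinct parities. Every square submatrix of a Cauchy matrix is invertible. Thus a node that misses $e$ coordinates of the vector recovers it from any $e$ parities.

Consider the IVs of one kind (held, wanted or neutral) with group $\mathcal S$, where $|\mathcal S|=\ell$. Those with $\mathcal C\ne\emptyset$ form a *family* of blocks, one for each nonempty $\mathcal C\subseteq\mathcal S$, whose lengths depend only on $|\mathcal C|$. Split each block equally among the members of $\mathcal C$, and let $Z_k$ be the concatenation of the pieces of node $k$.

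The *demand* $D$ of the family is the sum over its blocks of the length times $\ell-|\mathcal C|$. For $\ell\ge2$, symmetry shows that each member of $\mathcal S$ misses $D/\ell$ symbols of the family, and that each member other than $k$ misses $D/(\ell(\ell-1))$ symbols of $Z_k$.

### A. Files Not Mapped by the Master Node

For each neutral or wanted family with $\ell\ge2$, every $k\in\mathcal S$ broadcasts $D/(\ell(\ell-1))$ parities of $Z_k$. This is the CDC step of [2], and its total load is $E$. Afterwards every member of $\mathcal S$ knows the whole family.

For each wanted family, including those with $\ell=1$, node $k$ computes further parities of $Z_k$ until their total number equals the length of $Z_k$. We call these further parities the *residuals* with label $(\mathcal S,k)$. They have three properties.

1. Node $k$ computes them from its own IVs.
2. Every member of $\mathcal S$ can compute them after the CDC step.
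3. The Master node recovers $Z_k$ once it receives them.

The residuals at level $j$ total $A_j$, and they are divided equally among the labels of that level.

### B. Files Mapped by the Master Node

The Master node sends uncoded the IVs that only it knows and some edge node needs. This has load $U$.

For each level $i$ with $B_i>0$, cut every held block into parts proportional to $(i-1)x_i$, to $iy_i$, and to $(\min\{i,j\}-1)z_{ji}$ for $2\le j\le K$. In a group $\mathcal S'$ of size $i$, each part is again a family, with its own demand $D$ and vectors $Z_k$.

*The $x_i$ part* is delivered by the CDC step. Its total edge load is $x_i$.

*The $y_i$ part* is delivered as in [1]: the Master node sends $D/i$ parities of the whole family. Its total Master load is $y_i$.

*The $z_{ji}$ part* carries residuals. Put $\kappa=\min\{i,j\}-1$. Each $k\in\mathcal S'$ computes $D/(i\kappa)$ parities of $Z_k$. It divides them equally among the edge sets $\mathcal S$ of size $j$ that contain $k$ and satisfy $\mathcal S\subseteq\mathcal S'$ or $\mathcal S\supseteq\mathcal S'$. To each parity allotted to $\mathcal S$ it adds an unused residual with label $(\mathcal S,k)$, and it broadcasts the sum.

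These sums total $z_{ji}$. By symmetry they draw equally on all labels of level $j$, so $\sum_iz_{ji}\le A_j$ ensures that enough residuals exist.

The Master node knows $Z_k$, so it extracts the residual from every sum. A node in $\mathcal S'\setminus\{k\}$ belongs to a fraction $\kappa/(i-1)$ of the sets $\mathcal S$, and removes the residuals from the corresponding sums. It obtains
$$\frac{D}{i\kappa}\cdot\frac{\kappa}{i-1}=\frac{D}{i(i-1)}$$
parities of $Z_k$, which is the number it needs.

### C. Overall Communication Time

Finally, the edge nodes broadcast all unused residuals. Every node now has the IVs it needs. Each residual has been sent once, so the loads are $E+A+\sum_ix_i$ and $U+\sum_iy_i$. This achieves (4).

It remains to derive (5). By linear programming duality, the minimum of $\sum_i(x_i+py_i)$ under the first line of (4) equals the maximum of $\sum_i\beta_iB_i-\sum_j\gamma_jA_j$ subject to
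$$0\le\beta_i\le\rho_i:=\min\Big\{\frac1{i-1},\frac pi\Big\},\qquad \gamma_j\ge(\min\{i,j\}-1)\beta_i\quad\text{for all }i,j.$$
Any $\beta\in\mathcal B_p$ is feasible with $\gamma_j=(j-1)\beta_j$. Conversely, given a feasible $(\beta,\gamma)$, set
$$\beta'_j=\max_i\ \beta_i\min\Big\{1,\frac{i-1}{j-1}\Big\}.$$
Then $\beta'_j$ is nonincreasing and $(j-1)\beta'_j$ is nondecreasing. The sequence $\rho$ has the same two properties, which gives $\beta'_j\le\rho_j$. Hence $\beta'\in\mathcal B_p$. Since $\beta'_j\ge\beta_j$ and $(j-1)\beta'_j\le\gamma_j$, passing to $\beta'$ does not decrease the objective. This proves (5).

## VI. Conclusions and Future Direction

We determined the load region of a master-aided system whose Master node also reduces, for uncoded placement and assignments symmetric in the edge nodes. The optimal scheme codes across the two subsystems of [1] and across multicast groups of different sizes. Under the conditions of Theorem 2(b), an optimal Master node reduces and sends nothing.

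For the non-integer values of $r+m$ not covered by Theorem 2, Theorem 1 gives the optimum for each $\omega$, but we have no formula for the best $\omega$. Systems with several reducing Master nodes are left open.

## Appendix A: Choice of $(\omega,r_1,r_2)$ for the Sequential Implementation

We prove Theorem 2. For the assignment $q^\omega$, (2) and (3) become
$$E=(1-\omega)\sum_ca_cL_1(c),\quad A_c=\omega a_c,\quad B_{c+1}=(1-\omega)\,b_c\,cL_1(c),\quad U=(1-\omega)b_0, \tag{9}$$
for $c\ge1$. Call a file *inner* if the Master node maps it and *outer* otherwise. Its number of *copies* includes the Master node's copy, so the average number of copies is $r+m$.

### A. A Design with a Silent Master Node

Call a profile *ordered* if every inner file has at least two copies and no inner file has more copies than any outer file. Such profiles exist: give every file $J$ copies, and distribute the remaining copies one per file, outer files first.

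For an ordered profile put
$$\Phi_1=\sum_ca_cL_1(c),\qquad \Phi_2=\sum_{c\ge1}b_cL_1(c),\qquad \omega=\frac{\Phi_2}{\alpha+\Phi_2}.$$
Here $\Phi_1<\alpha$ and $\Phi_2>0$. By (9),
$$\sum_jA_j=\omega\alpha=(1-\omega)\Phi_2=\sum_i\frac{B_i}{i-1}.$$
So there is a nonnegative matrix $(z_{ji})$ with row sums $A_j$ and column sums $B_i/(i-1)$. The ordering gives $j\ge i$ whenever $z_{ji}>0$. Hence (4) holds with $x=y=0$ and
$$L_0=0,\qquad L_{\rm E}=(1-\omega)(\Phi_1+\Phi_2)=\alpha\,\frac{\Phi_1+\Phi_2}{\alpha+\Phi_2}. \tag{10}$$

This expression increases in both $\Phi_1$ and $\Phi_2$. Let $r_1$ and $r_2$ be the average numbers of edge copies of outer and inner files. They satisfy the constraints of (6), and convexity gives $\Phi_1\ge\alpha L_1^*(r_1)$ and $\Phi_2\ge mL_1^*(r_2)$. Conversely, for any pair allowed in (6), mixing the neighboring integers gives an ordered profile with equality in both.

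Therefore $L^\circ$ is the minimum of (10) over ordered profiles. In particular, it is achievable with $L_0=0$, and $0<L^\circ<\alpha$.

### B. A Family of Lower Bounds

For $0<g<1$, the sequence $\beta_\ell=\min\{g/(\ell-1),1/\ell\}$ lies in $\mathcal B_1$ and satisfies $(\ell-1)\beta_\ell\le g$. Theorem 1 and (9) give, for every profile and every $\omega$,
$$L_{\rm S}\ge\omega(1-g)\alpha+(1-\omega)\Psi_g,\qquad \Psi_g=\sum_ca_cL_1(c)+\sum_cb_cG(c), \tag{11}$$
where $G(0)=L_2(0)=1$ and $G(c)=\min\{gL_1(c),L_2(c)\}$ for $c\ge1$.

Assume now that $g\le1-1/J$. Call an inner file with $n$ copies *thin* if $1-1/n<g$. A thin file has $n<J$ and $G(n-1)=L_2(n-1)$. Any other inner file has $n\ge2$ and $G(n-1)=gL_1(n-1)$.

Adding an edge copy to a file with $n$ copies lowers its contribution to $\Psi_g$ by the following amount:
$$\begin{array}{ll}
\dfrac1{n(n+1)}&\text{for an outer file},\\[2mm]
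\text{at least }L_2(n-1)-L_2(n)=\dfrac{1+1/K}{n(n+1)}&\text{for a thin file},\\[2mm]
\dfrac g{n(n-1)}&\text{for any other inner file}.
\end{array}\tag{12}$$
Thus the saving is at most $1/J^2$ whenever $n\ge J$. It exceeds $1/J^2$ for thin files, and for outer files with $n<J$.

**Lemma 1.** *Let $0<g\le1-1/J$, and let a profile minimize $\Psi_g$ subject to (1). Then it has no thin file, and every outer file has at least $J$ copies. If moreover $r+m=J$ or $g<(J-1)/(J+1)$, the profile is ordered.*

*Proof.* Moving one edge copy from a small fraction of one class of files to an equal fraction of another class preserves (1). At a minimizer no such move lowers $\Psi_g$.

If some file has fewer than $J$ copies, another has more than $J$, and removing a copy from the latter costs at most $1/J^2$. The first assertion now follows from (12). The last expression in (12) is strictly decreasing in $n$, so the numbers of copies of any two inner files differ by at most one.

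Let $n$ be the largest number of copies of an inner file, and $n'\ge J$ the smallest number for an outer file. Suppose $n>n'$. Then every file has at least $n'$ copies and some have more, so $r+m>n'$. This is impossible if $r+m=J$. Otherwise it gives $n'<K$, and we can move a copy from an inner file with $n$ copies to an outer file with $n'$ copies. The move costs $g/((n-1)(n-2))$ and saves at least $1/(n(n-1))$. It lowers $\Psi_g$, because
$$g<\frac{J-1}{J+1}\le\frac{n-2}{n}.$$
This contradiction proves $n\le n'$. ∎

### C. Proof of Theorem 2

*Part (a).* Let $r+m=J$ and $g=1-1/J$. Every inner file with fewer than $J$ copies is then thin. By Lemma 1, a minimizer of $\Psi_g$ gives every file at least $J$ copies, hence exactly $J$. Its value is
$$\alpha L_1(J)+mL_2(J-1)=\frac1J\Big(1-\frac rK\Big).$$
So (11) yields
$$L^*_{\rm S}(r,m,q^\omega)\ge\frac1J\Big[\omega\alpha+(1-\omega)\Big(1-\frac rK\Big)\Big]. \tag{13}$$
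At $\omega=0$ this profile attains (13), with $y_J=B_J/J$. If $M_0\le M_1$, then $\alpha\ge1-r/K$, and (13) shows that $\omega=0$ is optimal.

The same profile is ordered and satisfies $J(\Phi_1+\Phi_2)=1-r/K+\Phi_2$. Since $(1-\omega)\Phi_2=\omega\alpha$ in (10), that design attains (13) at a positive $\omega$. If $M_0>M_1$, it is strictly better than $\omega=0$.

*Part (b).* Put $g=1-L^\circ/\alpha\in(0,1)$. We first check the hypotheses of Lemma 1.

If $r+m=J$ and $M_0\ge M_1$, then $\alpha\le1-r/K$. Since $L^\circ$ is achievable, (13) gives $L^\circ\ge\alpha/J$, that is, $g\le1-1/J$.

If (7) holds, then $\alpha\le(J-1)L_1(r)/2$. Take an ordered profile attaining $L^\circ$. It uses at least two different numbers of edge copies, so strict convexity of $L_1$ gives $\Phi_1+\Phi_2>L_1(r)$. Hence
$$\frac{\alpha}{L^\circ}=\frac{\alpha+\Phi_2}{\Phi_1+\Phi_2}<\frac{\alpha}{L_1(r)}+1\le\frac{J+1}2,$$
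that is, $g<(J-1)/(J+1)$.

In both cases a minimizer of $\Psi_g$ is ordered and has no thin file, so its value is $\Phi_1+g\Phi_2$. For every ordered profile,
$$\alpha(\Phi_1+\Phi_2)\ge L^\circ(\alpha+\Phi_2),$$
which rearranges to $\Phi_1+g\Phi_2\ge L^\circ$. Thus $\Psi_g\ge L^\circ$ for all profiles. Since $(1-g)\alpha=L^\circ$, (11) gives $L_{\rm S}\ge L^\circ$ for every $\omega$. The design (10) attains this bound. ∎

## Appendix B: Converse Proof of Theorem 1

A scheme is correct for all values of the IVs, so we may take them to be independent and uniform.

### A. A Weighted Lower Bound

**Lemma 2.** *List the IVs as $V_1,\dots,V_n$. Let $\mathcal H_t\subseteq\{0,\dots,K\}$ be the set of nodes that know $V_t$ initially, and let $\mathcal D_t$ be any set of other nodes that decode it. Suppose that numbers $p_k\ge0$ and $u_k(1)\ge\dots\ge u_k(n)\ge0$, for $0\le k\le K$, satisfy*
$$\sum_{k'\in\mathcal H_t\cup\mathcal D_t}u_{k'}(t)\le p_k+u_k(t)\qquad\text{for all }t\text{ and all }k. \tag{14}$$
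*Then*
$$\sum_kp_kl_k\ge T\sum_t\sum_{k\in\mathcal D_t}u_k(t).$$

*Proof.* Let $X=(X_1,X_2,\dots)$ be the sequence of broadcasts, and let $Y_t=(V_{t+1},\dots,V_n)$ for $0\le t\le n$. Define
$$R_k(t)=\sum_{\tau\text{ sent by }k}H(X_\tau\mid X_1,\dots,X_{\tau-1},Y_t),\qquad e_k(t)=R_k(t)-R_k(t-1).$$
Then $R_k(0)=0$, $e_k(t)\ge0$ and $R_k(n)\le l_k$. Since $\sum_kR_k(t)=H(X|Y_t)$, we have
$$e(t):=\sum_ke_k(t)=I(X;V_t\mid Y_t).$$

Fix $k$ and $t$. Among $V_1,\dots,V_t$, let $F$ collect the $V_i$ with $k\in\mathcal H_i$, and let $W$ collect those with $k\in\mathcal D_i$. Each broadcast of node $k$ is determined by $F$, $Y_t$ and the earlier broadcasts. Hence $I(X;F|Y_t)\ge R_k(t)$. Also, $W$ is determined by $(X,F,Y_t)$ and is independent of $(F,Y_t)$. Therefore
$$I(X;F,W\mid Y_t)\ge R_k(t)+H(W).$$

Expand the left side by the chain rule, in decreasing order of index. The term for $V_i$ is $I(X;V_i|Y')$, where $Y'$ is a subcollection of $Y_i$. By independence,
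$$I(X;V_i\mid Y')\le I(X,Y_i;V_i\mid Y')=I(X;V_i\mid Y_i)=e(i).$$
We obtain
$$\sum_{i\le t}\Big(\mathbf 1[k\in\mathcal H_i\cup\mathcal D_i]\,e(i)-e_k(i)-T\,\mathbf 1[k\in\mathcal D_i]\Big)\ge0 .$$

Multiply by $u_k(t)-u_k(t+1)\ge0$, where $u_k(n+1)=0$, and sum over $t$ and $k$. This gives
$$T\sum_i\sum_{k\in\mathcal D_i}u_k(i)\le\sum_i\sum_ke_k(i)\Big(\sum_{k'\in\mathcal H_i\cup\mathcal D_i}u_{k'}(i)-u_k(i)\Big).$$
By (14), the right side is at most $\sum_kp_kR_k(n)\le\sum_kp_kl_k$. ∎

### B. Choice of the Weights

Fix $p>0$ and $\beta\in\mathcal B_p$. Take $p_0=p$, and $p_k=1$ for $k\ge1$. We attach to each IV a pair $(u,v)$, where $u$ is the weight of every edge node and $v$ is the weight of the Master node.

Put $\beta_1=p$ and
$$\pi_\ell=(\beta_\ell,v_\ell),\qquad v_\ell=1-(\ell-1)\beta_\ell,\qquad1\le\ell\le K.$$
By the definition of $\mathcal B_p$, we have $\pi_1\ge\dots\ge\pi_K\ge(0,0)$ coordinatewise, and $v_\ell\ge1+\beta_\ell-p$.

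Unless stated otherwise, $\mathcal D_t$ is the set of all nodes that need the IV and do not know it. The pairs are assigned as follows.

1. A wanted IV of level $\ell$ receives $\pi_\ell$. So does a held IV of level $\ell$ with $\mathcal C\ne\emptyset$.
2. A held IV with $\mathcal C=\emptyset$ and $\mathcal P\ne\emptyset$ receives $\pi_1$, and $\mathcal D_t$ consists of one node of $\mathcal P$.
3. A neutral IV of level $\ell\ge2$ receives $u=1/(\ell-1)$ and
$$v=\max\big(\{0,\ 1+u-p\}\cup\{v_i:\beta_i\le u\}\big).$$
4. Every other IV receives $(0,0)$.

These pairs are totally ordered coordinatewise. Indeed, in case 3, $v$ is nondecreasing in $u$. If $\beta_i\le u$, then $v_i\le v$ by definition. If $\beta_i>u$, then $v_i$ is at least $0$, at least $1+u-p$, and at least every $v_{i'}$ with $\beta_{i'}\le u$, so $v_i\ge v$. We can therefore list the IVs so that both weights are nonincreasing.

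In cases 1–3 the weights of the nodes in $\mathcal H_t\cup\mathcal D_t$ sum to $1+u$, and $1+u\le p+v$. In case 4 they sum to zero. Thus (14) holds.

### C. Lower Bound on the Loads

Let $c=|\mathcal C|$. The contribution $\sum_{k\in\mathcal D_t}u_k(t)$ of an IV of level $\ell$ is

- $(\ell-c)\beta_\ell+v_\ell=1-(c-1)\beta_\ell$ if it is wanted;
- $(\ell-c)\beta_\ell$ if it is held and $c\ge1$;
- $p$ in case 2;
- $(\ell-c)/(\ell-1)$ in case 3.

For a wanted IV with $\ell\ge2$, we write
$$1-(c-1)\beta_\ell=\frac{\ell-c}{\ell-1}+\frac{c-1}{\ell-1}\big(1-(\ell-1)\beta_\ell\big).$$

The assignment is symmetric in the edge nodes. So for any placement with profile $(a,b)$, the wanted, held and neutral IVs with parameters $(c,\ell)$ form fractions $a_ch_1(\ell|c)$, $b_c\bar h(\ell|c)$ and $a_ch_0(\ell|c)$ of all IVs. Lemma 2 now gives
$$L_{\rm E}+pL_0\ge E+A+pU+\sum_{\ell=2}^K\beta_\ell\big(B_\ell-(\ell-1)A_\ell\big).$$
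The right side is continuous in $(a,b,q)$, so the inequality holds for every feasible pair.

Maximizing over $\beta$ and using Section V-C, we see that for every $p>0$ a feasible pair has $L_{\rm E}+pL_0$ at least the minimum over the region (4). That region is an upward-closed polyhedron in the nonnegative quadrant, so it is the intersection of these half-planes. Hence every feasible pair satisfies (4). ∎

## References

[1] H. Chen and Y. Wu, "Coded computing for master-aided distributed computing systems," arXiv:2010.10718, 2020.

[2] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[3] Q. Yu, S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, "How to optimally allocate resources for coded distributed computing?" arXiv:1702.07297, 2017.

[4] P. Krishnan, L. Natarajan, and V. Lalitha, "An umbrella converse for data exchange: Applied to caching, computing, and shuffling," arXiv:2010.10459, 2020.

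[5] M. Kiamari, C. Wang, and A. S. Avestimehr, "On heterogeneous coded distributed computing," arXiv:1709.00196, 2017.

[6] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Device-to-device coded caching with distinct cache sizes," arXiv:1903.08142, 2019.

[7] N. Woolsey, R.-R. Chen, and M. Ji, "Coded distributed computing with heterogeneous function assignments," arXiv:1902.10738, 2019.

[8] N. Woolsey, R.-R. Chen, and M. Ji, "Cascaded coded distributed computing on heterogeneous networks," arXiv:1901.07670, 2019.

[9] F. Xu and M. Tao, "Heterogeneous coded distributed computing: Joint design of file allocation and function assignment," arXiv:1908.06715, 2019.

[10] Y. Wang and Y. Wu, "Coded distributed computing with pre-set assignments of data and output functions," arXiv:2201.06300, 2022.

[11] Y. Deng and M. Dong, "Design and optimization of heterogeneous coded distributed computing with nonuniform file popularity," arXiv:2310.03142, 2023.

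[12] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, no. 1, 1986.

[13] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.
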